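# Exposure thresholds versus cluster sizes for estimating the Average Treatment Effect in experiments with network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In network experiments, the Horvitz-Thompson estimator of the average treatment effect (ATE) is often restricted to units that share their treatment status with at least a fraction $h$ of their neighbors. Under unit-level randomization its variance is exponential in the degree $d$. The usual remedies are to lower $h$ or to randomize clusters. We ask how these remedies trade against each other when units have arbitrary bounded baselines and share an arbitrary bounded dose-response curve. We allow independent clusters of at most $s$ units, with unequal treatment probabilities. For $h\ge 3/4$ and $n\ge Cd^2$ units, we prove that the minimax mean squared error on the hardest regular graph of degree at most $d$ has order

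$$
\min\Big\{1,\ \frac dn\Big(\frac1\delta+\frac ds\log\frac1\delta\Big)\Big\},\qquad \delta=\max\Big\{1-h,\frac{\log d}{d}\Big\}.
$$

In particular, neither remedy is needed to avoid exponential variance. Independent unit-level assignment admits an unbiased estimator with variance $O(d^2\log d/n)$, and the logarithm cannot be removed. Either remedy alone improves this rate by logarithmic factors only, while the two together gain a factor $d\log d$. The optimal estimator is a sum of regression slopes.

## 1 Introduction

When a unit's outcome depends on its neighbors' treatments, the ATE compares two conditions that an experiment rarely produces: a fully treated neighborhood and a fully untreated one. Under any independent assignment, the probabilities of these conditions for a unit of degree $d$ multiply to at most $4^{-(d+1)}$. One of the two Horvitz-Thompson weights is therefore exponentially large.

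Thiyageswaran, McCormick and Brennan (2024) respond by relaxing the exposure threshold $h$. In their model, all units share one dose-response curve and differ through fixed baselines. They regress outcomes on exposures, and use the slope to approximate the bias of each threshold. They also remark that selecting a threshold is, informally, dual to selecting a cluster size.

This remark suggests a question. **What is the exchange rate between the threshold and the cluster size?** For example, how much must an experimenter who cannot cluster at all concede on $h$?

Our contribution is to answer this up to universal constants, in the worst case over graphs. That experimenter need concede nothing, provided that different units may be treated with different probabilities. The exposure of each unit still varies over a narrow range, so each unit is informative only about a local slope. But the curve is shared, and suitably placed slopes add up exactly to the ATE, without linearity or smoothness.

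The sharp rate shows that thresholds and clusters are complements. The cluster size needed to match the best design of any kind *grows* as the threshold is relaxed, from order $\log^2 d$ at $h=1$ to order $d$ at $h=3/4$.

### 1.1 Related Works

Fractional exposure and graph cluster randomization were developed by Ugander et al. (2013) and Eckles et al. (2017). See Aronow and Samii (2017) for general exposure mappings. For arbitrary neighborhood interference, Ugander and Yin (2023) obtained variance polynomial in $d$ by randomizing the clustering. Kandiros et al. (2024) improved this to $O(\lambda(G^2)/n)$, where $\lambda(G^2)=O(d^2)$ is the top eigenvalue of the two-hop graph. Both designs correlate the treatments of whole neighborhoods.

Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) give general minimax bounds, the latter also for restricted classes of designs. They allow unrelated potential outcomes across units, and then small clusters force exponential risk (Proposition 2). Our model is narrower. Within it, we obtain matching bounds for every cluster size, and we improve the $d^2/n$ guarantee to $d^2/(n\log d)$ with clusters of polylogarithmic size. Our lower bound for unrestricted designs counts observable outcomes, in the spirit of those two papers. The bound involving $s$ needs a different, multiscale argument.

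Polynomial rates under independent assignment are known when the response is linear (Harshaw et al., 2023) or has bounded interaction order (Cortez-Rodriguez et al., 2023). Borusyak, Hull and Munro (2026) optimize design and estimator jointly in a linear exposure model. We place no restriction on the shape of the curve.

Several of our ingredients have precedents. Integrating local derivatives underlies path sampling (Gelman and Meng, 1998), and Zhang, Chen and Giessing (2024) use it for dose-response curves without positivity in independent data. Controlling the exposures of selected units through their neighbors appears in Saint-Jacques et al. (2019) and Cai, Zhang and Airoldi (2023). Kandiros et al. (2024) resolve conflicts by a priority order. We also use the partition argument of Lovász (1966), and a sampling argument familiar from work on bi-holes (Axenovich et al., 2021).

### 1.2 Notation

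Graphs are simple and undirected. Unit $i$ has neighbors $\mathcal N(i)$ and degree $d_i$, and $\mathcal N(U)=\bigcup_{i\in U}\mathcal N(i)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. Logarithms are natural.

## 2 Setup

We use the finite-population model of Thiyageswaran et al. (2024). Let $z_i\in\{0,1\}$ be the treatment of unit $i$, and let $e_i$ be the treated fraction of $\mathcal N(i)$. The outcomes are

$$
Y_i=\psi(z_i,e_i)+\epsilon_i,\qquad |\psi|\le1,\quad|\epsilon_i|\le 1. \tag{1}
$$

Both $\psi$ and the baselines $\epsilon_i$ are unknown and non-random. The baselines may depend on the graph in any way. The ATE is $\tau=\psi(1,1)-\psi(0,0)$.

Let $\mathcal M_h$ be the set of models (1) for which the threshold $h$ is valid:

$$
\psi(1,e)=\psi(1,1)\ \text{ for } e\ge h,\qquad \psi(0,e)=\psi(0,0)\ \text{ for } e\le 1-h.
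$$

Thus $\mathcal M_1$ contains every model (1).

A design in $\mathcal D_s$ fixes a partition into clusters of at most $s$ units. It treats the clusters independently, each with its own probability. The partition and probabilities may depend on the known graph $G$ and on $h$. Unit-level Bernoulli randomization is $\mathcal D_1$. We study the minimax mean squared error (MSE)

$$
R_s(G,h)=\inf_{\mathcal D_s}\ \inf_{\hat\tau}\ \sup_{\mathcal M_h}\ \mathbb E(\hat\tau-\tau)^2,
$$

where $\hat\tau$ is any function of the assignment and the outcomes. We write $R_*(G,h)$ when every distribution on assignments is allowed as a design.

### 2.1 Toy example: Adding up slopes in circulant graphs

We begin with an identity. Let $\xi_1,\dots,\xi_b$ be independent fair signs. Let $\bar\xi$ be their average and $B$ the number equal to $+1$. For a function $F$ and a step size $r$, put $\mu(a,b)=\mathbb E F(a+rB)$. For $b\ge1$ and any constant $\epsilon$,

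$$
\mathbb E\big[(F(a+rB)+\epsilon)\,\bar\xi\,\big]=\mu(a,b)-\mu(a,b-1)=\mu(a+r,b-1)-\mu(a,b). \tag{2}
$$

Indeed, by symmetry we may replace $\bar\xi$ by $\xi_b$. The left side is then half of $\mu(a+r,b-1)-\mu(a,b-1)$, and $\mu(a,b)$ is the midpoint of these two values. Up to a known factor, the left side is the regression slope of outcome on exposure.

Now take the $k$th-power cycle, in which each unit is joined to its $d=2k$ nearest units, and let $3(d+1)$ divide $n$. Cut the cycle into arcs of $d+1$ units. Give successive arcs the treatment probabilities $0,\frac12,1,0,\frac12,1,\dots$, and assign all units independently.

Fix an arc of fair coins. For each $b=1,\dots,d$, some unit $u_b$ has $b$ neighbors in this arc and the rest in the preceding untreated arc. Some unit $v_b$ has $b$ neighbors in it and the rest in the following treated arc. Let $\bar\xi_u$ be the average of $2z_j-1$ over the neighbors of $u$ in the fair arc, and let $w$ be any unit of that arc. Form

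$$
2(2z_w-1)Y_w+\sum_{b=1}^d\big(Y_{u_b}\bar\xi_{u_b}+Y_{v_b}\bar\xi_{v_b}\big). \tag{3}
$$

**Proposition 1 (Power cycles under unit-level randomization).** *Suppose $\psi(z,e)=g(z)+f(e)$ in (1), with $f$ arbitrary. The average of (3) over the fair arcs is unbiased for $\tau$ and has variance at most $432\,d(d+1)/n$.*

No unit in this design can receive both full treatment and full control. The estimator works because each slope cancels its own baseline, and the slopes telescope.

## 3 Estimating the ATE from rates of change

A general graph has no arcs, so we build the required exposures around selected units. We first describe a design in which each unit is either *fixed* at $0$ or $1$, or belongs to a *fair* cluster, treated with probability $\frac12$. Appendix A.2 then moves all probabilities away from $0$ and $1$.

**Seeds.** Let $\omega(u,v)=|\mathcal N(u)\cap\mathcal N(v)|$. We choose a set $S$ of pairwise non-adjacent *seeds* with

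$$
\sum_{u\in S\setminus\{v\}}\omega(u,v)\le d_v/12\qquad\text{for all }v\in S. \tag{4}
$$

A neighbor of a seed is *shared* if it is adjacent to another seed, and *private* otherwise. We order the seeds and give each a *side* $\sigma\in\{0,1\}$. Each shared neighbor is fixed at the side of the earliest seed adjacent to it.

Define the *loss* $\ell_v$ as the sum of $\omega(u,v)$ over earlier seeds $u$ of the opposite side. At most $\ell_v$ shared neighbors of $v$ are fixed against its side.

**Rungs.** Consider the seeds of one degree $D$. Set

$$
r=\min\{s,\max(1,\lfloor D/4\rfloor)\},\quad \kappa=\lfloor(1-h)D\rfloor,\quad b_0=\lfloor\kappa/(2r)\rfloor,\quad a_0=\kappa-rb_0,
$$

and put $a_t=a_0+rt$ and $b_t=b_0+t$. Let $T\ge0$ be the largest integer with $2a_T+rb_T\le D$.

A seed on side $\sigma$ is in *state* $(a,b)$ if:

- $a$ of its neighbors are fixed at $1-\sigma$;
- $rb$ of its private neighbors form $b$ fair clusters of size $r$;
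- the seed and its other neighbors are fixed at $\sigma$.

Let $\xi_j=+1$ if its $j$th cluster receives $1-\sigma$, and $\xi_j=-1$ otherwise. Identity (2) applies with $F_0(x)=\psi(0,x/D)$ on side $0$ and $F_1(x)=\psi(1,1-x/D)$ on side $1$. Write $\mu_0,\mu_1$ for the corresponding means.

For $0\le t<T$, rung $t$ on side $\sigma$ consists of two groups of seeds, in states $(a_t,b_t+1)$ and $(a_t,b_t+2)$. Let $\hat I_{\sigma,t}$ be the average of $Y\bar\xi$ over the first group plus twice its average over the second. Using both forms of (2),

$$
\mathbb E\hat I_{\sigma,t}=\mu_\sigma(a_{t+1},b_{t+1})-\mu_\sigma(a_t,b_t).
$$

**Bridge.** A last group of seeds, taken from side $0$, joins the two sides. Each has $a_T$ neighbors fixed at $1$, $a_T$ fixed at $0$, and $b_T$ fair clusters of $r$ private neighbors. Fewer than $3r$ neighbors remain, all chosen to be private. These and the seed itself are split into $j\le3$ further fair clusters of size at most $r$.

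Weight the seed's outcome by $2^j$ if all these $j$ clusters are treated, by $-2^j$ if none is, and by $0$ otherwise. The group average $\hat J$ has mean $\mu_1(a_T,b_T)-\mu_0(a_T,b_T)$.

**Estimator.** We take

$$
\hat\tau_D=\hat J+\sum_{t=0}^{T-1}\big(\hat I_{0,t}-\hat I_{1,t}\big),\qquad\text{so that}\qquad \mathbb E\hat\tau_D=\mu_1(a_0,b_0)-\mu_0(a_0,b_0). \tag{5}
$$

Since $a_0+rb_0\le(1-h)D$, this mean is an average of $\psi(1,e)-\psi(0,1-e)$ over values $e\ge h$. It equals $\tau$ on $\mathcal M_h$. On an irregular graph we take a weighted average of the $\hat\tau_D$.

## 4 Theoretical Results

### 4.1 The minimax rate

**Assumption 1 (Bounded degree).** The graph has at least $n$ units, and $1\le d_i\le d$ for all $i$.

**Assumption 2 (Enough units of equal degree).** Either the graph is regular, or $n\ge Cd^6$.

Define

$$
\delta=\max\Big\{1-h,\frac{\log d}{d}\Big\},\qquad \Gamma=\frac1\delta+\frac ds\log\frac1\delta .
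$$

**Theorem 1.** *There are universal constants $c,C$ such that the following holds for all integers $d\ge2$, $s\ge1$, $n\ge Cd^2$, and all $h\in[3/4,1]$.*

*(a) On every graph satisfying Assumptions 1 and 2, there are a design in $\mathcal D_s$ and a linear estimator that is unbiased on $\mathcal M_h$, with variance at most $Cd\,\Gamma/n$ under every model (1). All treatment probabilities can be taken in $[\frac1{4d},1-\frac1{4d}]$.*

*(b) Some regular graph satisfying Assumption 1 has $R_*(G,h)\ge c\min\{1,d/(n\delta)\}$.*

*(c) Some regular graph satisfying Assumption 1 has $R_s(G,h)\ge c\min\{1,d\,\Gamma/n\}$.*

The proof is in Appendices A.1–A.4. The lower bounds use only nondecreasing curves with no direct effect. They therefore persist under additivity and bounded variation, the conditions used by Thiyageswaran et al. (2024).

The two terms of $\Gamma$ have different sources. On a hard graph, no assignment puts many units near both ends of the exposure range, which costs $1/\delta$. Small clusters also move each exposure only a short distance. Crossing each dyadic range of exposures between $\delta$ and $\frac12$ then costs a further $d/s$.

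**Corollary 1 (Critical cluster size).** *In the setting of Theorem 1, suppose also that $n\ge d^2\log d$. Let $\bar R_s$ and $\bar R_*$ be the suprema of $R_s(G,h)$ and $R_*(G,h)$ over graphs satisfying Assumptions 1 and 2. Then*

$$
\bar R_*\asymp\frac{d}{n\delta},\qquad \frac{\bar R_s}{\bar R_*}\asymp1+\frac{s^*}{s},\qquad\text{where } s^*=\delta d\log\frac1\delta .
$$

Clusters of size of order $s^*$ are thus necessary and sufficient to match the best unrestricted design. The four extreme cases are:

| | Unit-level assignment | Any design | Order of $s^*$ |
|---|---|---|---|
| $h=1$ | $d^2\log d/n$ | $d^2/(n\log d)$ | $\log^2d$ |
| $h=3/4$ | $d^2/n$ | $d/n$ | $d$ |

The unit-level column also limits what threshold selection can achieve. An oracle that reveals a valid threshold $h\ge3/4$ before the experiment improves the worst-case risk by a factor of at most $O(\log d)$.

### 4.2 When exponential risk is unavoidable

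With small clusters, the polynomial rate needs both the unequal probabilities and the shared curve.

**Proposition 2.** *Let $G$ be $d$-regular with $n$ units, let $h\ge3/4$, and fix a design in $\mathcal D_s$. Suppose that either (i) all clusters have the same treatment probability, or (ii) $\mathcal M_h$ is enlarged to let each unit have its own curve $\psi_i$. Then every estimator of the ATE has worst-case MSE at least $c\min\{1,e^{d/(8s)}/n\}$.*

## 5 Discussion

We determined how the exposure threshold and the cluster size jointly govern the minimax error under a shared dose-response curve. In this model, the exponential cost of a strict threshold comes from giving all units the same treatment probability. If the threshold is misspecified, (5) bounds the bias by $\sup_{e\ge h}|\psi(1,e)-\psi(0,1-e)-\tau|$, and the variance bound is unchanged. A trade-off in $h$ therefore remains, but under unit-level assignment the variance bound grows only logarithmically.

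The results have limits. The rate is a worst case over graphs, and Proposition 1 shows that particular graphs can be easier. The constants are large, and we have run no simulations. The design needs the graph in advance, and the estimator relies on the curve being shared. We have not determined how far the condition $n\ge Cd^6$ can be weakened for irregular graphs.

## A Appendix

### A.1 Choosing the seeds

Put $w_D(x)=\max\{(x+1)/D,\ (\log d)/d\}$. Say that degree $D$ has *supply* $m$ if $m\ge16D$ and, for each side and each integer $0\le x<D$, at least $m\,w_D(x)$ seeds of degree $D$ on that side have loss at most $x$.

**Lemma 1.** *Under the conditions of Theorem 1(a), the seeds, their order and their sides can be chosen so that (4) holds and some degrees $D$ have supplies $m_D$ with $\sum_D m_D\ge cn/d$.*

*Proof.* Give each pair of units the weight $\omega(u,v)+d\,\mathbf 1\{u\sim v\}$. The total weight at $v$ is at most $2dd_v$. Partition the units into $24d$ parts so as to minimize the total weight within parts. Each $v$ then has weight at most $d_v/12$ within its part, since otherwise it could be moved to a better part. As $d_v/12<d$, no part contains an edge. The largest part $S$ satisfies (4) and has size $N\ge n/(24d)$.

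Let $H$ be the graph on $S$ joining $u$ and $v$ when $\omega(u,v)>0$. Its degrees are at most $d/12$, so its closed neighborhoods have at most $d$ elements. Put $\theta=(\log d)/(16d)$. Given $S_0\subset S$, call a seed *free* if its closed $H$-neighborhood avoids $S_0$.

*Regular graphs.* Let $D$ be the degree. Since $n\ge Cd^2$, we may assume $N\ge256d$. Choose $S_0$ uniformly among sets of size $q=\lceil N\theta\rceil\le2N\theta$. Each seed is free with probability at least

$$
(1-2q/N)^d\ge e^{-8\theta d}=d^{-1/2}\ge2\theta .
$$

Hence some choice of $S_0$ leaves a set $S_1$ of $q$ free seeds. List $S_0$ and $S_1$ first, alternately, with sides $0$ and $1$ respectively. Each side now has at least $N\theta$ seeds of loss zero.

Continue alternating sides, always adding the unlisted seed whose total overlap $\omega$ with the listed seeds is smallest. When $t\le N/2$ seeds are listed, (4) and averaging bound this overlap by $tD/(6N)$. So for $0\le x<D$, the first $\lfloor N(x+1)/(2D)\rfloor$ seeds have loss at most $(x+1)/12$. Losses are integers, so these losses are at most $x$. Each side contains at least $N(x+1)/(8D)$ of these seeds. Thus $D$ has supply $N/16$.

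*General graphs.* Put each seed in $S_0$ independently with probability $\theta$. Seed $v$ is free with probability $\pi_v\ge(1-\theta)^d\ge\theta$. Put each free seed in $S_1$ independently with probability $\theta/\pi_v$, so that $\mathbb P(v\in S_1)=\theta$. Independently, draw for every seed a fair side and a uniform time in $[0,1]$. List $S_0\cup S_1$ first, with sides $0$ and $1$ respectively. List the other seeds by time, with their drawn sides.

For a seed $v$ of degree $D$, a side $\sigma$ and an integer $0\le x<D$, we claim that

$$
\mathbb P(v\text{ has side }\sigma,\ \ell_v\le x)\ge w_D(x)/16. \tag{6}
$$

The event $v\in S_\sigma$ gives the lower bound $\theta$. This suffices unless $u=(x+1)/D>16\theta$. In that case, condition on $v$ drawing side $\sigma$ and a time at most $u$, which has probability $u/2$. Any other seed lies in $S_0\cup S_1$ or has time at most $u$ with probability at most $9u/8$. By (4), the expected overlap of $v$ with such seeds is at most $(x+1)/8$. By Markov's inequality, with conditional probability at least $1-\frac18-2\theta\ge\frac34$ this overlap is at most $x$ and $v\notin S_0\cup S_1$. This proves (6).

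The event in (6) depends only on the draws within $H$-distance two of $v$. So each seed's draws enter at most $d^2$ of these events. When each independent variable enters at most $k$ summands, the variance of the sum is at most $k$ times the sum of the variances. (Apply Cauchy–Schwarz to each term of the Hoeffding decomposition.)

Let $N_D$ be the number of seeds of degree $D$. For fixed $\sigma$ and $x$, the number of them satisfying the event in (6) has mean at least $N_D/(16d)$ and variance at most $d^2$ times its mean. It falls below half its mean with probability at most $64d^3/N_D$. Discard degree $D$ if this happens for any of the $2D$ pairs $(\sigma,x)$, or if $N_D<512d$.

The expected number of seeds of discarded degrees is at most $128d^5+512d^2$. This is at most $N/2$ when $n\ge Cd^6$. Fix an outcome that discards no more than this. Every remaining degree has supply $N_D/32$, and these supplies sum to at least $N/64$. ∎

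### A.2 Proof of Theorem 1(a)

Fix a degree $D$ with supply $m$, and write $w=w_D$.

*Allocation.* Give each group of rung $0$ the size $n_0=\lceil mw(a_0)/16\rceil$, and each group of a later rung the size $n_t=\lceil mr/(16D)\rceil$. Give the bridge the size $n_J=\lceil mw(a_T)/16\rceil$. As $m\ge16D$, rounding at most doubles these numbers. On either side, rungs $0,\dots,t$ therefore use at most

$$
\frac m4w(a_0)+\frac m4\cdot\frac{rt}{D}\le\frac m2w(a_t)
$$

seeds, and the bridge uses at most $mw(a_T)/8$ more. Fill the groups in order of increasing loss. Since $a_T<D$, the supply condition gives $\ell_v\le a_t$ on rung $t$ and $\ell_v\le a_T$ on the bridge.

*Feasibility.* We have $a_t\ge rb_t$ for all $t$, so the maximality of $T$ gives $3a_T>D-3r$. Hence $a_T>D/12$ if $D\ge4$. If $D<4$, there are no shared neighbors by (4). In both cases a seed has at most $a_T$ shared neighbors.

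A seed on rung $t$ needs exactly $a_t\ge\ell_v$ neighbors fixed against its side. The number it needs fixed at its side is at least

$$
D-a_t-r(b_t+2)=D-a_{t+1}-rb_{t+1}\ge a_T .
$$

A bridge seed needs $a_T$ of each kind. The shared neighbors exceed none of these quotas, so the private neighbors can complete every state. Units not yet assigned a role are fixed at $0$.

*Variance.* Write $\hat\tau_D$ as a sum of one term per seed. These terms are independent, because different seeds depend on disjoint sets of fair clusters. Since $|Y|\le2$ and $\mathbb E\bar\xi^2=1/b$, their second moments sum to at most

$$
\frac{64}{n_J}+2\sum_{t=0}^{T-1}\frac{20}{n_t(b_t+1)}\le\frac Cm\Big(\frac1{w(a_0)}+\frac Dr\sum_{t=1}^{T-1}\frac1{b_0+t+1}\Big).
$$

From $a_0\ge\kappa/2$ we get $w(a_0)\ge\delta/2$. Also $b_T\le D/(3r)$ and $b_0+1\ge(\kappa+1)/(2r)$. So the last sum, when nonempty, is at most

$$
\log\frac{b_T}{b_0+1}\le\log\frac D{\kappa+1}\le\log\min\Big\{d,\frac1{1-h}\Big\}\le2\log\frac1\delta .
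$$

Finally, $D/r\le\max\{d/s,8\}$ and $\log(1/\delta)\le1/\delta$. The second moments thus sum to at most $C\Gamma/m$.

Average the $\hat\tau_D$ with weights proportional to $m_D$, and write the result as $\sum_vX_v$. It is unbiased on $\mathcal M_h$ by (5). By Lemma 1,

$$
\sum_v\mathbb EX_v^2\le\frac{C\Gamma}{\sum_Dm_D}\le\frac{Cd\,\Gamma}{n}.
$$

*Positivity.* Now let every fixed unit independently take the opposite value with probability $\eta=1/(4d)$. Let $W_v$ be the indicator that no fixed unit in $\{v\}\cup\mathcal N(v)$ does so, divided by its probability. Regard $X_v$ as the same function of the fair clusters as before. It is observed whenever $W_v\ne0$, so $\sum_vW_vX_v$ is an estimator with the same mean.

We have $\mathbb EW_v^2\le(1-\eta)^{-(d+1)}\le2$. For $u\ne v$,

$$
|\mathrm{Cov}(W_uX_u,W_vX_v)|=|\mathbb EX_u\,\mathbb EX_v|\big((1-\eta)^{-\omega(u,v)}-1\big)\le\eta\,\omega(u,v)\,(\mathbb EX_u^2+\mathbb EX_v^2).
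$$

By (4), the variance is at most $3\sum_v\mathbb EX_v^2$. ∎

### A.3 Two lemmas for the lower bounds

**Lemma 2.** *Fix a design. Partition the units into groups whose members have identical neighborhoods, with singletons allowed, and let $e_i$ be the exposure of group $i$. Let $\phi$ be nondecreasing, equal to $0$ on $[0,1-h]$ and equal to $1$ on $[h,1]$. For constants $\alpha_i\in[0,1]$, put*

$$
Q=\sum_{\text{groups } i}(\phi(e_i)-\alpha_i)^2 .
$$

*If $\mathbb P(Q\le q)\ge\frac12$, and in particular if $\mathbb EQ\le q/2$, then every estimator has worst-case MSE at least $c\min\{1,1/q\}$ on $\mathcal M_h$.*

*Proof.* Draw independent $\zeta_i$ with density $p(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. Put $\gamma=\min\{\frac12,1/(2\pi\sqrt q)\}$. We compare two priors on $\mathcal M_h$:

- $\psi=0$, and the members of group $i$ have baseline $\zeta_i$;
- $\psi(z,e)=\gamma\phi(e)$, and they have baseline $\zeta_i-\gamma\alpha_i$.

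The ATEs are $0$ and $\gamma$. Given the assignment, the outcome of group $i$ is $\zeta_i$ under the first prior and $\zeta_i+\gamma(\phi(e_i)-\alpha_i)$ under the second. For any shift $t$,

$$
\int\big(\sqrt{p(u)}-\sqrt{p(u-t)}\big)^2du\le t^2\int\big((\sqrt p)'\big)^2=\pi^2t^2 .
$$

Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $\pi\gamma\sqrt Q$. This is at most $\frac12$ when $Q\le q$. The two laws of the data are therefore within total variation $\frac34$. Since $x^2+(x-\gamma)^2\ge\gamma^2/2$ for all $x$, the average of the two Bayes risks is at least $\gamma^2/16$. ∎

Put $C_1=4000$ and $c_1=1/(4C_1)$.

**Lemma 3.** *Let $d\ge32$, and let $N\ge d^2$ be even. There is a $d$-regular graph on $N$ vertices, with adjacency matrix $A$, such that for all $x\in[0,1]^N$ and all $K\in[\log d,\,c_1d]$,*

$$
\min\big\{\#\{i:(Ax)_i\le K\},\ \#\{i:(Ax)_i\ge d-K\}\big\}\le C_1KN/d^2 .
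$$

*Proof.* Let $k=\lfloor d/4\rfloor$, so that $k\ge\max\{8,d/5\}$. Take independent uniform permutations $\pi_1,\dots,\pi_k$ of the vertices. Let $G_0$ join $v$ to $\pi_j(v)$ whenever they differ. Its degrees are at most $d/2$.

*Step 1: common neighbors.* We show that, with positive probability, all disjoint sets $U_0,U_1$ of a common size $m\in[C_1N\log d/d^2,\ N/(8k)]$ satisfy

$$
|\mathcal N(U_0)\cap\mathcal N(U_1)|\ge k^2m^2/(8N). \tag{7}
$$

Fix such sets and reveal the $km$ values $\pi_j(u)$, $u\in U_0$, one at a time. Each lies in $U_0\cup U_1$ or repeats an earlier value with conditional probability at most $(k+2)m/(N-m)\le\frac14$. Except with probability $e^{-km/8}$, we obtain a set $X\subset\mathcal N(U_0)$ of at least $km/2$ vertices outside $U_0\cup U_1$.

Next reveal the values $\pi_j(u)$, $u\in U_1$. Call one a *hit* if it is an element of $X$ not hit before. While there are fewer than $km/8$ hits, at least $km/2-km/8-m\ge km/4$ available values would be hits. The number of hits therefore stochastically dominates

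$$
\min\{km/8,\ \mathrm{Bin}(km,\,km/(4N))\}.
$$

By the Chernoff bound, (7) fails with total probability at most $2\exp(-k^2m^2/(32N))\le2d^{-5m}$. There are at most $(eN/m)^{2m}\le d^{4m}$ pairs of sets of size $m$, and $\sum_{m\ge1}2d^{-m}<1$. We may thus fix a $G_0$ for which (7) always holds.

*Step 2: regularity.* Adding edges preserves (7). Among simple graphs on the same vertices that contain $G_0$ and have maximum degree at most $d$, take one with the most edges. Suppose it is not $d$-regular. Its deficient vertices are pairwise adjacent, so there are at most $d$ of them. As $N$ is even, we can choose deficient vertices $u,v$, equal only if $u$ lacks at least two edges.

At least $(N-d)d/4>2d^2$ edges lie outside $G_0$, and at most $2d^2$ edges meet the closed neighborhoods of $u$ and $v$. So some edge $u'v'$ outside $G_0$ avoids both neighborhoods. Replacing it by $uu'$ and $vv'$ gains an edge, a contradiction.

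*Step 3: exposures.* Suppose both counts in the lemma are at least $m=\lceil C_1KN/d^2\rceil$. This $m$ lies in the range of Step 1. Choose $m$ vertices from each of the two sets, giving disjoint $U_0,U_1$. Then

$$
|\mathcal N(U_0)\cap\mathcal N(U_1)|\le\sum_{j\in\mathcal N(U_0)}x_j+\sum_{j\in\mathcal N(U_1)}(1-x_j)\le2Km .
$$

With (7), this gives $m\le400KN/d^2$, a contradiction. ∎

### A.4 Proofs of Theorem 1(b), Theorem 1(c) and Corollary 1

Let $G^\circ$ be a disjoint union of copies of $K_{d,d}$ with between $n$ and $2n$ units. The sides of these copies form at most $2n/d$ groups with identical neighborhoods.

*Proof of Theorem 1(b).* If $\delta>c_1$, apply Lemma 2 to $G^\circ$, where $Q\le2n/d$ always holds.

Otherwise $d\ge32$, and we take the graph of Lemma 3 with $N\in\{n,n+1\}$ and $K=\delta d$. For every assignment, at least one of $\#\{i:e_i\le1-h\}$ and $\#\{i:e_i\ge h\}$ is at most $q=C_1\delta N/d$. Under any design, one of these two bounds holds with probability at least $\frac12$. In the first case apply Lemma 2 with $\phi=\mathbf 1\{e>1-h\}$ and $\alpha_i=1$. In the second, use $\phi=\mathbf 1\{e\ge h\}$ and $\alpha_i=0$. ∎

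*Proof of Theorem 1(c).* Put $y=\min\{1/\delta,d/s\}$. The inequality $\log t\le t$ gives

$$
\frac ds\log\frac1\delta\le\frac ds\log y+\frac1\delta .
$$

In view of (b), it suffices to assume $y>1$ and find a graph with

$$
R_s(G,h)\ge c\min\Big\{1,\frac{d^2\log y}{ns}\Big\}. \tag{8}
$$

Let $y_0$ be a large universal constant. If $y\le y_0$, take $G^\circ$. Let $\phi$ rise linearly from $0$ to $1$ on $[\frac14,\frac34]$, and put $\alpha_i=\phi(\mathbb Ee_i)$. Every design in $\mathcal D_s$ has $\mathrm{Var}(e_i)\le s/(4d)$, so $\mathbb EQ\le2ns/d^2$. Lemma 2 gives (8). From now on let $y>y_0$.

*The graph.* Put $d'=\lfloor d/s\rfloor\ge y/2$, and choose an even $N'\in[n/s,2n/s]$. Then $N'\ge d'^2$. Take the graph of Lemma 3 for $(d',N')$, with adjacency matrix $A$. Replace each vertex by a group of $s$ units and each edge by a complete bipartite graph. The result is regular and satisfies Assumption 1.

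Fix any design in $\mathcal D_s$. Its clusters need not match the groups. For group $i$, the variable $X_i=d'e_i$ is a sum of independent variables in $[0,1]$, one per cluster. Its mean is $\lambda_i=(Ax)_i$, where $x_j$ is the average treatment probability in group $j$. Its variance is at most $v_i=\min\{\lambda_i,d'-\lambda_i\}$.

*The curve.* Let $K_0=\max\{(1-h)d',\sqrt{d'}\}$. Consider the scales $K=K_0,2K_0,4K_0,\dots$ with $3K\le c_1d'$. Since $d'/K_0\ge\sqrt{y/2}$, their number $L$ satisfies $\frac12\log y\le L\le d'$ when $y_0$ is large.

For each scale, Lemma 3 provides an endpoint $o_K\in\{0,d'\}$ such that

$$
V_K=\{i:|\lambda_i-o_K|\le3K\}\quad\text{has}\quad|V_K|\le3C_1KN'/d'^2 .
$$

Let $\Phi_K$ be the continuous function on $[0,d']$ that rises linearly from $0$ to $1$ over the points at distance $K$ to $2K$ from $o_K$, and is constant elsewhere. Put

$$
\Phi=\frac1L\sum_K\Phi_K,\qquad\phi(e)=\Phi(d'e),\qquad\alpha_i=\Phi(\lambda_i).
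$$

Since $K_0\ge(1-h)d'$, this $\phi$ is allowed in Lemma 2.

*Bounding $Q$.* By Bernstein's inequality, the event $|X_i-\lambda_i|\le\frac14\max\{v_i,K_0\}$ fails with probability at most $2e^{-K_0/35}$. This is at most $d'^{-3}$ when $y_0$ is large.

Suppose the event holds and $\Phi_K(X_i)\ne\Phi_K(\lambda_i)$. Write $u=|\lambda_i-o_K|\ge v_i$. Then $u$ is within $\frac14\max\{u,K\}$ of the interval $[K,2K]$, which forces $3K/4\le u\le8K/3$. Hence $i\in V_K$, and $u=v_i$ because $u<d'/2$. For a given $i$, at most two scales satisfy $3K/4\le v_i\le8K/3$. So on this event,

$$
(\Phi(X_i)-\Phi(\lambda_i))^2\le\frac2{L^2}\sum_{K:\,i\in V_K}\frac{(X_i-\lambda_i)^2}{K^2}.
$$

For $i\in V_K$ we have $\mathrm{Var}(X_i)\le3K$. Therefore

$$
\mathbb EQ\le\frac2{L^2}\sum_K\frac{3|V_K|}{K}+\frac{N'}{d'^3}\le(18C_1+1)\frac{N'}{Ld'^2}\le\frac{Cns}{d^2\log y}.
$$

Lemma 2 gives (8). ∎

*Proof of Corollary 1.* Here $d\,\Gamma/n=O(1)$, so parts (a) and (c) give $\bar R_s\asymp d\,\Gamma/n$. Part (b), together with part (a) for $s=d$, gives $\bar R_*\asymp d/(n\delta)$. The ratio has order $\delta\Gamma=1+s^*/s$. ∎

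### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Move from the center of the fair arc to the center of either adjacent arc. The number of neighbors in the fair arc falls from $d$ to $0$ in steps of at most one, so the units $u_b$ and $v_b$ exist.

Apply (2) with $r=1$ and $F(x)=f(x/d)$. The term $g(z_u)$ is independent of $\bar\xi_u$ and contributes nothing. The means of the $u_b$ terms in (3) sum to $\mu(0,d)-f(0)$, and those of the $v_b$ terms sum to $f(1)-\mu(0,d)$. The first term has mean $g(1)-g(0)$. Thus (3) has mean $\tau$.

Its $L^2$ norm is at most $4+4\sum_{b\le d}b^{-1/2}\le12\sqrt d$. The statistics of the $n/(3(d+1))$ fair arcs are independent, which gives the variance bound. ∎

*Proof of Proposition 2.* Exchanging the treatment labels if necessary, assume that $U=\{i:\mathbb Ee_i\le\frac12\}$ contains at least half of the units. In case (i) it then contains all of them. For $i\in U$, Hoeffding's inequality gives $\mathbb P(e_i\ge h)\le e^{-d/(8s)}$.

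In case (i), apply Lemma 2 with $\phi=\mathbf 1\{e\ge h\}$ and $\alpha_i=0$, for which $\mathbb EQ\le ne^{-d/(8s)}$. In case (ii), repeat the proof of Lemma 2, changing the curves of the units in $U$ only. The same bound on $\mathbb EQ$ holds with the sum restricted to $U$, and the two ATEs differ by at least $\gamma/2$. ∎
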